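\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,noend,noline]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MaxCut}{\textsc{Max-Cut}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MC}{MC}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Arity Reduction for Dense $r$-CSPs:\\ Weighted Max-Cut Is the Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fixed arity $r$ and alphabet size $k$, an assignment within $\eps n^r$ of the optimum of an $n$-variable $r$-CSP can be found in time $O(n/\eps^2)+2^{O(1/\eps^2)}$ (Yaroslavtsev, 2014). We ask whether a faster algorithm for \MaxCut{} would improve the second term for every arity. We show that for every constant $\delta\in(0,1/2)$ the problem reduces, in randomized time $O(n/\eps^2+2^{\delta/\eps^2})$, to the exact solution of weighted \MaxCut{} instances with $O(\eps^{-2}\log(1/\delta))$ vertices. The standard gadget reduction produces order $\eps^{-4}$ vertices. Consequently, a $2^{o(N)}$-time algorithm for $N$-vertex weighted \MaxCut{} would give time $O(n/\eps^2)+2^{o(1/\eps^2)}$ for all fixed $r$ and $k$.

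When the error is measured against the Frobenius norm of the instance, the reduction becomes an equivalence: weighted Boolean $r$-CSPs have $2^{o(1/\eps^2)}\poly(n)$-time approximation schemes if and only if \MaxCut{} with signed weights has one. The method also gives an unconditional improvement for the Euclidean relaxation. A form of fixed degree can be maximized over the unit ball of $\R^d$, up to $\eps$ times its Frobenius norm, in time $2^{\tilde O(\eps^{-4/3})}\poly(d)$. The best earlier exponent we know of is $\eps^{-2}$.
\end{abstract}

\section{Introduction}

Approximation schemes for dense constraint satisfaction problems go back to~\cite{AKK99,FK99,GGR98}. The fastest one we know is due to Yaroslavtsev~\cite{Yar14}, who builds on Mathieu and Schudy~\cite{MS08}. For fixed arity $r$ and alphabet size $k$ it constructs an assignment with additive error $O(\eps n^r)$ in time
\[
O(n/\eps^2)+2^{O(1/\eps^2)}.
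\]
The first term pays for queries and is optimal~\cite{Yar14}. The second pays for exhaustive search, and it has the same form for \MaxCut{} as for constraints of any larger arity. We ask whether there is a structural reason for this.
\begin{quote}
\emph{Does the exponent $1/\eps^2$ come from pairwise interactions alone? That is, would a faster algorithm for \MaxCut{} speed up every dense $r$-CSP?}
\end{quote}
We answer this positively for weighted \MaxCut{}.

\paragraph{Conventions.}
We fix $r\ge3$ and $k\ge2$. Hidden constants may depend on both, and $\eps$ is smaller than a suitable constant. An \emph{$r$-CSP} on a set $V$ of $n$ variables has a table $P_e\colon[k]^e\to\R$ for each $r$-subset $e\subseteq V$. The goal is to maximize $P(\alpha)=\sum_eP_e(\alpha_e)$ over $\alpha\in[k]^V$. We define $2$-CSPs in the same way. An instance is \emph{bounded} if all entries lie in $[0,1]$, which covers the setting of~\cite{Yar14}.

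Let $\|P\|_F$ be the Euclidean norm of the list of all entries. An \emph{$\eps$-solution} is an assignment $\alpha$ with
\[
P(\alpha)\ge\max_\beta P(\beta)-\eps\,n^{r/2}\|P\|_F .
\]
Guarantees of this form appear in~\cite{FK99,JKR19}. For a bounded instance the error is $O(\eps n^r)$. \emph{Signed} \MaxCut{} is the Boolean $2$-CSP with tables $w_{uv}\mathbf 1[\alpha_u\ne\alpha_v]$, where $w_{uv}\in\R$.

Algorithms are randomized and succeed with probability at least $2/3$. Reading a table entry, drawing a sample and performing a real arithmetic operation each take unit time. Eigendecompositions take polynomial time.

\subsection{Previous work}

Table~\ref{table:results} compares our reductions with those that follow from known techniques.

\paragraph{Sampling variables.}
Bei and Wu~\cite{BW26} recently showed that $O(1/\eps^2)$ random variables determine the optimum of a bounded $r$-CSP up to $\eps n^r$, improving on~\cite{AVKK03,MS08}. For \MaxCut{} this was also shown by He~\cite{He26} and by Bender and Krauthgamer~\cite{BK26}, who recover a cut from the sample by linear programming. Sampling does not change the arity.

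\paragraph{Quadratization.}
A constraint can be replaced by pairwise terms at the cost of a constant number of new variables~\cite{Ros75}. Keeping $O(\eps^{-4})$ random constraints of the sample preserves the values of all its assignments, so this route gives $O(\eps^{-4})$ vertices. Exact quadratization of a degree-$r$ polynomial in $t$ variables needs $\Omega(t^{r/2})$ new variables in the worst case~\cite{ABCG17}. With either blow-up, a $2^{o(N)}$ bound for \MaxCut{} implies no improvement over exhaustive search on the sample.

\paragraph{Tensor decompositions.}
Every tensor is close to a sum of $O(1/\eps^2)$ rank-one tensors~\cite{FK99,AVKK03,VKKV05}. For $r\ge3$, the algorithms in these papers that attain this number of terms take time exponential in $1/\eps^2$ or a higher power, which is the cost we want to avoid. The paper~\cite{VKKV05} also gives an approximation scheme for maximizing a form over unit vectors. Searching a net in the span of the $O(1/\eps^2)$ leading singular vectors solves that problem in time $2^{\tilde O(1/\eps^2)}\poly(d)$. We know of no earlier bound with a smaller power of $1/\eps$.

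\begin{table}[t]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Reduction & Vertices & Calls & Other work\\
\hline\hline
Exact quadratization~\cite{ABCG17} & $\Omega(\eps^{-r})$ in the worst case & $1$ & ---\\
\hline
One gadget per sampled constraint & $O(\eps^{-4})$ & $1$ & $\poly(1/\eps)$\\
\hline\hline
Theorem~\ref{thm:one} & $O(\eps^{-2}\log^r(1/\eps))$ & $1$ & $2^{O(1/\eps)}$\\
\hline
Theorem~\ref{thm:main}, $K=\eps^{-1/3}$ & $O(\eps^{-2}\log(1/\eps))$ & $2^{\tilde O(\eps^{-4/3})}$ & $2^{\tilde O(\eps^{-4/3})}$\\
\hline
Theorem~\ref{thm:main}, constant $K$ & $O(\eps^{-2}\log(1/\delta))$ & $2^{\delta/\eps^2}$ & $2^{\delta/\eps^2}$\\
\hline
\end{tabular}
\caption{Reductions from a bounded $r$-CSP on $\Theta(1/\eps^2)$ sampled variables to exact weighted \MaxCut{}.}
\label{table:results}
\end{table}

\subsection{Related work in exact algorithms}

The lower bound on the second term in~\cite{Yar14} assumes the exponential time hypothesis. Two recent preprints~\cite{Ant26,Ope26} refute that hypothesis by solving $3$-SAT in time $2^{O(n\log\log n/\sqrt{\log n})}$; see~\cite{MIT26} for a discussion. We do not use these results, but they explain why the blow-up matters. A saving of this size is lost in a reduction with even a logarithmic blow-up.

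Matrix multiplication beats exhaustive search for \MaxCut{}~\cite{Wil05}, but we know of no $2^{o(N)}$-time algorithm for dense weighted graphs. Our main reduction has the same shape as the sparsification lemma of~\cite{IPZ01}: an arbitrarily small exponential number of instances, each with linearly many variables. It reduces the arity, whereas that lemma reduces the number of clauses.

\subsection{Our results and techniques}

Let $\MC(N)$ be the time needed to find a maximum cut, with failure probability at most $1/N$, in graphs with at most $N$ vertices and nonnegative integer weights of size $N^{O(1)}$. We begin in Section~\ref{sec:one} with a simple reduction that makes one call.

\begin{theorem}\label{thm:one}
For a bounded $r$-CSP, an assignment with additive error $O(\eps n^r)$ can be found in time
\[
O(n/\eps^2)+2^{O(1/\eps)}+\MC\big(O(\eps^{-2}\log^r(1/\eps))\big).
\]
\end{theorem}

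Our main result, proved in Section~\ref{sec:main}, removes the logarithmic factors.

\begin{theorem}\label{thm:main}
Let $2\le K\le\eps^{-1/3}$. For a bounded $r$-CSP, an assignment with additive error $O(\eps n^r)$ can be found in time
\[
O(n/\eps^2)+K^{O(1/(K\eps)^2)}\cdot\MC\big(O(\eps^{-2}\log K)\big).
\]
For $k=2$ the exact solver can be replaced by one that finds $(\eps/K^5)$-solutions of signed \MaxCut{}.
\end{theorem}

Taking $K$ to be a large constant shows that $\MC(N)=2^{o(N)}$ gives time $O(n/\eps^2+2^{\delta/\eps^2})$ for every $\delta>0$. Quantitative savings carry over with little loss. For example, if $\MC(N)\le2^{N/\log^aN}$ for some $a>0$, then $K^2=\log^a(1/\eps)$ makes the exponent $O(\eps^{-2}\log\log(1/\eps)/\log^a(1/\eps))$.

Since approximate answers suffice, we also obtain an equivalence. Call a class of instances \emph{fast} if for every $\delta>0$ some algorithm finds $\eps$-solutions for it in time $2^{\delta/\eps^2}\poly(n)$.

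\begin{theorem}\label{thm:equiv}
The class of real-weighted $r$-CSPs over $[k]$ is fast if and only if the class of real-weighted $2$-CSPs over $[k]$ is fast. For $k=2$, both hold if and only if signed \MaxCut{} is fast. The same equivalences hold if ``fast'' means time $2^{O(\eps^{-p})}\poly(n)$ for some $p<2$.
\end{theorem}

Over the Euclidean ball, quadratic optimization is an eigenvalue problem. This suggests that the exponent should drop unconditionally there, and Section~\ref{sec:ball} confirms it.

\begin{theorem}\label{thm:ball}
Given a symmetric tensor $T$ of order $r$ on $\R^d$, a point of the unit ball that maximizes $T(x,\dots,x)$ up to additive error $\eps\|T\|_F$ can be found in time $(1/\eps)^{O(\eps^{-4/3})}\poly(d)$.
\end{theorem}

The first ingredient is a decomposition into $O(1/\eps^2)$ rank-one terms that takes only $2^{O(1/\eps)}$ time (Lemma~\ref{lem:decomp}). As in Khot and Naor~\cite{KN08}, we lower the order of a tensor by substituting a random vector. The noise this creates is the Gaussian width of a set of gradients, a quantity also central to~\cite{Eld18}. Our bound on it is of the type proved by Lata{\l}a~\cite{Lat06}, and we derive it by the PAC-Bayesian method that Aden-Ali~\cite{Ade25} applied to such bounds.

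The main step is an approximate quadratization. We guess a \emph{center} $c$ and replace the objective by its second-order Taylor polynomial at $c$. The list of guesses is far too short to contain a point near the optimum $x^*$. It does contain a point for which $x^*-c$ has a small inner product with every vector of the decomposition, and this makes the Taylor remainder at $x^*$ negligible.

We must also prevent the solver from choosing a point where the remainder is large. We do so with two quadratic penalties that together dominate the remainder everywhere. One acts on a few leading directions. The other forces the $O(1/\eps^2)$ inner products to be close to a point of a small box. That point can be specified with $O(\log K)$ bits per coordinate, which gives the linear blow-up.

\section{A single call to Max-Cut}\label{sec:one}

Theorems~\ref{thm:one} and~\ref{thm:main} both use Algorithm~\ref{alg:extend} and differ only in how they implement line~\ref{ln:solve}. The loop is the greedy pass of~\cite{MS08} with the sampling rate of~\cite{Yar14}.

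\begin{algorithm}
\caption{Solve a sample and extend it greedily.}\label{alg:extend}
\DontPrintSemicolon
\nl Order the variables randomly as $v_1,\dots,v_n$. Put $S_t=\{v_1,\dots,v_t\}$ and $t_0=\min(n,\lceil\eps^{-2}\rceil)$\;
\nl\label{ln:solve} Find an $O(\eps)$-solution of the instance induced on $S_{t_0}$\;
\nl \For{$t=t_0,\dots,n-1$}{
\nl Draw $s_t=\lceil(n/t)^{2/3}\eps^{-2}\rceil$ independent uniform $(r-1)$-subsets $f\subseteq S_t$\;
\nl Give $v_{t+1}$ the label with the largest total payoff on the sets $f\cup\{v_{t+1}\}$\;}
\end{algorithm}

\begin{lemma}\label{lem:extend}
Suppose that line~\ref{ln:solve} reads only the induced instance and succeeds with probability $1-O(\eps)$. Then on bounded instances Algorithm~\ref{alg:extend} has expected error $O(\eps n^r)$, and its other lines take time $O(n/\eps^2)$.
\end{lemma}

The proof is in Appendix~\ref{app:extend}. By Markov's inequality, the error is also $O(\eps n^r)$ with probability $2/3$.

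We view a tensor $T$ as a multilinear form. Let $\|T\|$ be the maximum of $T(x_1,\dots,x_r)$ over unit vectors. For matrices this is the operator norm, and vector norms are Euclidean unless marked otherwise.

Consider a nonzero instance $P$ on $n$ variables. Let $\iota(\alpha)\in\{0,1\}^{nk}$ have entries $\mathbf 1[\alpha_v=a]$, and put $x(\alpha)=\iota(\alpha)/\sqrt n$, a unit vector. Define a symmetric tensor $T$ whose entry at $(u_1,a_1),\dots,(u_r,a_r)$ is $P_{\{u_1,\dots,u_r\}}(a_1,\dots,a_r)/(r!\,\|P\|_F)$ if the $u_i$ are distinct, and zero otherwise. Then
\begin{equation}\label{eq:encode}
\|T\|_F\le1,\qquad F(x):=T(x,\dots,x)\quad\text{satisfies}\quad F(x(\alpha))=\frac{P(\alpha)}{n^{r/2}\|P\|_F}.
\end{equation}
Thus $\eps$-solutions are the assignments that maximize $F(x(\alpha))$ up to $\eps$.

\begin{lemma}\label{lem:rankone}
For each $r\ge2$ there are a constant $\kappa_r\in(0,1]$ and an algorithm with the following guarantee. Given an order-$r$ tensor $T$ on $\R^d$ with $\|T\|_F\le1$, it runs in time $2^{O(1/\eps)}\poly(d)$. If $\|T\|\ge\eps$, then with probability at least $1/2$ it finds unit vectors with $T(x_1,\dots,x_r)\ge\kappa_r\eps$.
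\end{lemma}

\begin{proof}
We use induction on $r$. For $r=2$, take the top singular vectors. For $r\ge3$, try all $\lambda\in\{\eps,2\eps,4\eps,\dots\}$ up to $1$. We analyze a value with $\lambda\le\|T\|\le2\lambda$.

\emph{Splitting.}
Let $G_j$ be the positive semidefinite matrix for which $\ip{x}{G_jx}$ is the squared Frobenius norm of $T$ with $x$ substituted in position $j$. Its trace is at most $1$. So the projector $\Pi_j$ onto its eigenvectors with eigenvalue above $\lambda$ has rank at most $1/\lambda$.

Obtain $T_j$ from $T$ by applying $I-\Pi_i$ in the positions $i<j$ and $\Pi_j$ in position $j$. Obtain $T_0$ by applying $I-\Pi_i$ in every position $i$. Since $T=\sum_{j=0}^rT_j$, one piece $T'$ satisfies
\[
\lambda/(r+1)\le\|T'\|\le2\lambda,\qquad\|T'\|_F\le1 .
\]
We try all pieces. Unit vectors with a positive value for $T'$ give, after projection and normalization, at least that value for $T$. If $T'=T_j$ with $j\ge1$, reorder the positions so that $j$ comes first.

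\emph{The noise bound.}
We claim that for a standard Gaussian vector $g$ and a constant $C\ge2$,
\begin{equation}\label{eq:width}
\E\|T'(g,\cdot,\dots,\cdot)\|\le C\sqrt\lambda .
\end{equation}
For $T'=T_j$ with $j\ge1$, the left side is at most $2\lambda\,\E\|\Pi_jg\|\le2\sqrt\lambda$.

Now let $T'=T_0$. For a tuple $x=(x_2,\dots,x_r)$ let $\rho_x$ be the law of independent vectors $\theta_i\sim N(x_i,\lambda I)$. If the $x_i$ are unit vectors, then $\mathrm{KL}(\rho_x\|\rho_0)=(r-1)/(2\lambda)$ and $\E_{\rho_x}T'(g,\theta)=T'(g,x)$. Moreover,
\[
\E_{\rho_x}\|T'(\cdot,\theta)\|^2=\sum_{J\subseteq\{2,\dots,r\}}\lambda^{|J|}\|T'_J\|_F^2,
\]
where $T'_J$ is $T'$ with $x_i$ substituted in each position $i\ge2$ outside $J$. The term $J=\emptyset$ is at most $\|T'\|^2\le4\lambda^2$. If $|J|=1$, then some $x_i$ is substituted because $r\ge3$. Hence $\|T'_J\|_F^2\le\|(I-\Pi_i)G_i(I-\Pi_i)\|\le\lambda$, and the term is at most $\lambda^2$. Terms with $|J|\ge2$ are also at most $\lambda^2$. So the sum is at most $2^{r+1}\lambda^2$.

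For $s>0$ put $Z(g)=\E_{\rho_0}\exp\big(sT'(g,\theta)-s^2\|T'(\cdot,\theta)\|^2/2\big)$. Then $\E Z(g)=1$, so $\E\ln Z(g)\le0$. The variational inequality $\E_\rho h\le\mathrm{KL}(\rho\|\rho_0)+\ln\E_{\rho_0}e^h$ gives, for all unit tuples $x$ at once,
\[
sT'(g,x)\le2^rs^2\lambda^2+\frac{r-1}{2\lambda}+\ln Z(g).
\]
Take the maximum over $x$ and then the expectation. The choice $s=\lambda^{-3/2}$ proves~\eqref{eq:width}.

\emph{Lowering the order.}
Let $u$ be the first vector of a tuple attaining $\|T'\|$. Write $g=\gamma u+g'$ with $g'\perp u$, so that $\gamma$ and $g'$ are independent. By Jensen's inequality,~\eqref{eq:width} also holds for $g'$. In addition, $\E\|T'(g',\cdot,\dots,\cdot)\|_F\le1$. Put $A=12C(r+1)/\kappa_{r-1}$. By Markov's inequality and independence, with probability $2^{-O(1/\lambda)}$ we have
\[
A/\sqrt\lambda\le\gamma\le2A/\sqrt\lambda,\qquad\|T'(g',\cdot,\dots,\cdot)\|\le3C\sqrt\lambda,\qquad\|T'(g',\cdot,\dots,\cdot)\|_F\le3 .
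\]
On this event, $T''=T'(g,\cdot,\dots,\cdot)$ satisfies $\|T''\|\ge A\sqrt\lambda/(2r+2)$ and $\|T''\|_F\le3A/\sqrt\lambda$.

Apply the induction hypothesis to $\sqrt\lambda\,T''/(3A)$ with parameter $\lambda/(6r+6)$, skipping the call if the Frobenius bound fails. With probability at least $1/2$ we obtain a unit tuple $y=(y_2,\dots,y_r)$ with $T''(y)\ge\kappa_{r-1}A\sqrt\lambda/(2r+2)$. The contribution of $g'$ is at most $3C\sqrt\lambda$, which is half of this bound. Therefore
\[
\|T'(\cdot,y)\|\ge T'(u,y)\ge\frac{\kappa_{r-1}A\sqrt\lambda}{(4r+4)\gamma}\ge\frac{\kappa_{r-1}\lambda}{8r+8}.
\]
Complete $y$ with the unit vector along $T'(\cdot,y)$. The best of $2^{O(1/\eps)}$ independent trials proves the lemma with $\kappa_r=\kappa_{r-1}/(8r+8)$.
\end{proof}

\begin{lemma}\label{lem:decomp}
Given $T$ with $\|T\|_F\le1$, in time $2^{O(1/\eps)}\poly(d)$ one can find $m=O(\eps^{-2})$ tuples of unit vectors $a_{i1},\dots,a_{ir}$ such that, with probability at least $1-\eps$,
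\[
\Big\|T-\kappa_r\eps\sum_{i=1}^ma_{i1}\otimes\dots\otimes a_{ir}\Big\|\le\eps .
\]
In that case, let $L$ be the matrix whose $M=rm$ rows are the vectors $a_{ij}$. For all $z,u_4,\dots,u_r$ of norm at most $2$,
\begin{equation}\label{eq:cubic}
|T(z,z,z,u_4,\dots,u_r)|\le2^r\eps\,(1+\|Lz\|_3^3).
\end{equation}
\end{lemma}

\begin{proof}
We use the iteration of~\cite{FK99}. Run Lemma~\ref{lem:rankone} on the current residual $O(\log(1/\eps))$ times. If a tuple of value at least $\kappa_r\eps$ is found, subtract $\kappa_r\eps$ times its tensor product and repeat. Otherwise stop. Each subtraction lowers the squared Frobenius norm by at least $(\kappa_r\eps)^2$, which bounds $m$. A union bound over the rounds gives the success probability. Inequality~\eqref{eq:cubic} follows by applying $|abc|\le(|a|^3+|b|^3+|c|^3)/3$ to each rank-one term.
\end{proof}

The next lemma collects standard gadgets. Its proof is in Appendix~\ref{app:gadgets}.

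\begin{lemma}\label{lem:gadgets}
(a) Consider maximizing a quadratic polynomial in $N$ variables from $\{0,1\}$, subject to a feasible system of $\poly(N)$ linear equations and equations $w=uv$. If all coefficients are integers of absolute value at most $W$, this reduces to \MaxCut{} on $2N+2$ vertices with nonnegative integer weights of size $\poly(N,W)$.

(b) An $\eps$-solution of a suitable signed \MaxCut{} instance on $2N$ vertices yields an $O(\eps)$-solution of a given Boolean $2$-CSP on $N$ variables.

Both reductions take polynomial time.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Encode the sampled instance as in~\eqref{eq:encode} and apply Lemma~\ref{lem:decomp}. It remains to maximize $\kappa_r\eps\sum_i\prod_j\ip{a_{ij}}{x(\alpha)}$ up to $O(\eps)$.

Each inner product is a linear form in $\iota(\alpha)$. Round its coefficients to multiples of $\eta=\eps^2/t_0$. This changes each form by at most $\eps^2$, and the objective by $O(\eps\cdot m\cdot\eps^2)=O(\eps)$. Each form is now $\eta$ times an integer of absolute value $O(\eps^{-4})$. Represent that integer by $O(\log(1/\eps))$ new bits and one linear equation.

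The objective becomes a positive multiple of an integer polynomial of degree at most $r$ with $O(m\log^r(1/\eps))$ monomials. Compute each monomial by at most $r-1$ equations $w=uv$, and add the equations $\sum_a\iota_{va}=1$. All coefficients are $\poly(1/\eps)$. Lemmas~\ref{lem:gadgets}(a) and~\ref{lem:extend} finish the proof.
\end{proof}

\section{Arity reduction with linear blow-up}\label{sec:main}

In this section $P$ is any nonzero real-weighted $r$-CSP, and $T,F$ are as in~\eqref{eq:encode}. We assume that Lemma~\ref{lem:decomp} has succeeded, so $L$ has $M=O(\eps^{-2})$ unit rows and satisfies~\eqref{eq:cubic}. Fix $2\le K\le\eps^{-1/3}$ and put $\sigma=K\eps$. Then
\begin{equation}\label{eq:params}
\sigma\le1,\qquad\sigma^{-2}\ge\eps^{-4/3},\qquad M\sigma^3=O(1).
\end{equation}

Recall that $\ip{x}{G_1x}=\|T(x,\cdot,\dots,\cdot)\|_F^2$. Define
\[
H=(G_1+\eps^2L^\top L)^{1/2},\qquad\text{so that}\qquad\|H\|_F^2\le1+\eps^2M=O(1).
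\]
Let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue above $\sigma$. We call its range the \emph{head space} and its kernel the \emph{tail space}. The head space has dimension $O(\sigma^{-2})$, and $\|Hb\|\le\sigma\|b\|$ for every tail vector $b$. Put $L'=L(I-\Pi)$. The definition of $H$ gives
\begin{equation}\label{eq:H}
|T(u_1,\dots,u_r)|\le\|Hu_1\|\prod_{j\ge2}\|u_j\|,\qquad\|L'\|\le\sigma/\eps=K.
\end{equation}

For a center $c$ and an auxiliary vector $y\in[-\eps,\eps]^M$, write $z=x-c$ and define
\begin{align*}
F_c(x)&=F(c)+r\,T(z,c,\dots,c)+\tbinom r2T(z,z,c,\dots,c),\\
\pen_c(x,y)&=K\ip{z}{H\Pi z}+\eps\,\|L'z-Ky\|^2,\\
q_c(x,y)&=F_c(x)-\Lambda\pen_c(x,y).
\end{align*}
Here $\Lambda$ is the constant of the next lemma. All three functions have degree at most two in $(x,y)$.

\begin{lemma}\label{lem:remainder}
There is a constant $\Lambda$ such that for all $x,c$ in the unit ball and all $y\in[-\eps,\eps]^M$,
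\[
|F(x)-F_c(x)|\le\Lambda\big(\eps+\pen_c(x,y)\big).
\]
\end{lemma}

\begin{proof}
The difference $F(x)-F_c(x)$ is a sum of at most $2^r$ terms $\Phi(z,z,z)$, where $\Phi=T(\cdot,\cdot,\cdot,u_4,\dots,u_r)$ and each $u_j$ is $z$ or $c$. Put $a=\Pi z$ and $b=z-a$. These vectors have norm at most $2$. Since $\Phi$ is symmetric,
\[
\Phi(z,z,z)=\Phi(a,a,z)+\big(2\Phi(b,a,z)+\Phi(b,b,a)\big)+\Phi(b,b,b).
\]
We bound the three parts in turn.

For the first, consider the symmetric matrix $X=\Phi(\cdot,\cdot,z)$. By~\eqref{eq:H}, $\|Xu\|\le2^{r-2}\|Hu\|$ for all $u$, that is, $X^2\preceq4^{r-2}H^2$. The square root is operator monotone, so $(X^2)^{1/2}\preceq2^{r-2}H$. Hence
\[
|\Phi(a,a,z)|\le2^{r-2}\ip{a}{Ha}=2^{r-2}\ip{z}{H\Pi z}.
\]

The second part is $O(\sigma\|a\|)$ by~\eqref{eq:H}, because $\|Hb\|\le2\sigma$. As $a$ lies in the head space, $\sigma\|a\|^2\le\ip{a}{Ha}$. Therefore
\[
\sigma\|a\|\le\eps+\sigma^2\|a\|^2/\eps\le\eps+K\ip{z}{H\Pi z}.
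\]

The third part is at most $2^r\eps(1+\|w\|_3^3)$ in absolute value by~\eqref{eq:cubic}, where $w=Lb=L'z$. Each coordinate satisfies $|w_i|\le2$ and $|Ky_i|\le\sigma\le1$. So
\[
\|w\|_3^3\le4\|Ky\|_3^3+4\|w-Ky\|_3^3\le4M\sigma^3+12\|w-Ky\|^2 .
\]
By~\eqref{eq:params}, the third part is $O(\eps+\eps\|L'z-Ky\|^2)$.
\end{proof}

Next we show that a short list of centers makes the penalty small at every point. Let $\ell=\lceil\log_2(K+1)\rceil$, and let $Y$ consist of $2^\ell$ equally spaced points from $-\eps$ to $\eps$. Their spacing is at most $2\eps/K$.

\begin{lemma}\label{lem:centers}
In time $K^{O(\sigma^{-2})}\poly(n)$ one can list a set $\mathcal C$ of $K^{O(\sigma^{-2})}$ centers in the unit ball with the following property. For every $x$ in the unit ball there are $c\in\mathcal C$ and $y\in Y^M$ with $\pen_c(x,y)=O(\eps)$.
\end{lemma}

\begin{proof}
\emph{The list.}
For each set $J$ of at most $\sigma^{-2}$ rows of $L$, let $U_J$ be the span of these rows and the head space. Since $M=O(K^2\sigma^{-2})$, there are $K^{O(\sigma^{-2})}$ such sets.

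Take an orthonormal basis of the head space consisting of eigenvectors of $H$, with eigenvalues $h_i>\sigma$. Extend it to an orthonormal basis of $U_J$, and put $h_i=\sigma$ for the added vectors. With $D=(\|H\|_F^2+1)/\sigma^2=O(\sigma^{-2})$ we have $\sum_ih_i^2\le\sigma^2D$, and in particular $\dim U_J\le D$.

Include in $\mathcal C$ every point of $U_J$ of norm at most $1$ whose $i$-th coordinate is $m_i\Delta_i$ for an integer $m_i$, where
\[
\Delta_i=\frac{\sigma}{Kh_i\sqrt D}.
\]
By Cauchy--Schwarz, such a point has $\sum_i|m_i|\le(\sum_i\Delta_i^{-2})^{1/2}\le KD$. There are $K^{O(D)}$ integer vectors with this property, and we enumerate all of them.

\emph{The choice of a center.}
Fix $x$, and let $x_J$ be its projection onto $U_J$. Start with $J=\emptyset$. While some row $a$ of $L$ has $|\ip{a}{x-x_J}|>\sigma$, add it to $J$. Each addition increases $\|x_J\|^2$ by more than $\sigma^2$. So the process stops with $|J|\le\sigma^{-2}$. At that point $b=x-x_J$ is a tail vector with $\|Lb\|_\infty\le K\eps$. Hence some $y\in Y^M$ satisfies $\|Lb-Ky\|_\infty\le\eps$.

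Round the coordinates of $x_J$ toward zero to obtain $c\in\mathcal C$, and put $e=x_J-c$. Then $\|e\|^2\le\sum_i\Delta_i^2\le K^{-2}$. For $z=x-c=e+b$ we get
\[
K\ip{z}{H\Pi z}=K\ip{e}{H\Pi e}\le K\sum_ih_i\Delta_i^2\le\sigma/K=\eps,
\]
\[
\|L'z-Ky\|\le\|L'\|\,\|e\|+\|Lb-Ky\|\le1+\eps\sqrt M=O(1).\qedhere
\]
\end{proof}

It remains to write $q_c$ as a $2$-CSP of small norm. Put $R=\lceil n\eps^2\rceil$. Introduce new variables indexed by $i\in[M]$, $0\le j<\ell$ and $p\in[R]$. Read each as a sign $s_{ijp}$, equal to $+1$ for label $1$ and $-1$ for every other label. Set
\[
y_i=\frac{\eps}{2^\ell-1}\sum_{j=0}^{\ell-1}\frac{2^j}{R}\sum_{p=1}^Rs_{ijp}.
\]
Every assignment gives $y\in[-\eps,\eps]^M$, and every point of $Y^M$ occurs. The total number of variables is
\[
N=n+M\ell R=O\big((n+\eps^{-2})\log K\big).
\]

\begin{lemma}\label{lem:norm}
For each $c\in\mathcal C$ there is a $2$-CSP $P^c$ on these $N$ variables whose payoff is $q_c(x(\alpha),y)$ up to an additive constant, and $\|P^c\|_F=O(K^2/n)$.
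\end{lemma}

\begin{proof}
As a polynomial in $(z,y)$, $q_c$ has three quadratic parts. The matrices of the first two have Frobenius norms $O(1)$ and $O(K)$. The third is a constant multiple of $\eps\,[L',-KI]^\top[L',-KI]$. This matrix has rank at most $M$ and operator norm at most $2K^2\eps$, so its Frobenius norm is $O(K^2)$. The linear part has norm at most $r$, and substituting $z=x-c$ adds a linear term of norm $O(K^2)$.

Let $\iota\in\{0,1\}^{Nk}$ be the indicator vector of an assignment to all $N$ variables. The linear map $\iota\mapsto(x,y)$ has rows with disjoint supports. Their squared norms are at most $\max(1/n,\,k\eps^2/R)\le k/n$, so the map has operator norm $O(n^{-1/2})$. Thus, in terms of $\iota$, the quadratic part of $q_c$ has Frobenius norm $O(K^2/n)$ and the linear part has norm $O(K^2/\sqrt n)$.

A product $\iota_{va}\iota_{va'}$ equals $0$ or $\iota_{va}$, so we can move these terms to the linear part without changing its bound. Finally, spread the linear term of each variable evenly over the $N-1$ pairs containing it. This adds $O(K^2/\sqrt{nN})=O(K^2/n)$ to the norm of the tables.
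\end{proof}

\begin{algorithm}
\caption{Arity reduction.}\label{alg:reduce}
\DontPrintSemicolon
\nl If $n<\sigma^{-2}$, return an optimal assignment found by exhaustive search\;
\nl Compute $L$ by Lemma~\ref{lem:decomp} and $\mathcal C$ by Lemma~\ref{lem:centers}\;
\nl \For{each $c\in\mathcal C$}{
\nl\label{ln:call} Maximize $P^c$ up to additive error $O(\eps)$ and keep the labels of the original variables\;}
\nl Return the best of these assignments under $P$\;
\end{algorithm}

\begin{proposition}\label{prop:reduce}
With probability at least $1-\eps$, Algorithm~\ref{alg:reduce} returns an $O(\eps)$-solution of $P$. It executes line~\ref{ln:call} at most $K^{O(\sigma^{-2})}$ times, and its other steps take time $K^{O(\sigma^{-2})}\poly(n)$. An $O(\eps/K^5)$-solution of $P^c$ is accurate enough for line~\ref{ln:call}.
\end{proposition}

\begin{proof}
Let $x^*=x(\alpha^*)$ for an optimal assignment $\alpha^*$. Take $c$ and $y^*$ from Lemma~\ref{lem:centers} applied to $x^*$. Let $(x,y)$ encode the answer of line~\ref{ln:call} for this center. Applying Lemma~\ref{lem:remainder} at both points gives
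\[
F(x)\ge q_c(x,y)-\Lambda\eps\ge q_c(x^*,y^*)-O(\eps)\ge F(x^*)-2\Lambda\pen_c(x^*,y^*)-O(\eps)\ge F(x^*)-O(\eps).
\]
By~\eqref{eq:params}, the time bound covers Lemma~\ref{lem:decomp}. It also covers the exhaustive search. If line~\ref{ln:call} is reached, then $\eps^{-2}\le K^2n$. Lemma~\ref{lem:norm} then gives $N\|P^c\|_F=O(K^4\log K)=O(K^5)$, which proves the last claim.
\end{proof}

A randomized solver in line~\ref{ln:call} only has to succeed for the one center used in this proof. Keeping the best of $O(\log(1/\eps))$ runs makes its failure probability at most $\eps$, within the same bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:reduce} in line~\ref{ln:solve} of Algorithm~\ref{alg:extend}. The sample has at most $\lceil\eps^{-2}\rceil$ variables, so $N=O(\eps^{-2}\log K)$. By~\eqref{eq:params}, all $\poly(1/\eps)$ factors are absorbed in $K^{O(\sigma^{-2})}$.

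To implement line~\ref{ln:call}, round the entries of $P^c$ to multiples of $\eps/N^2$. This changes every payoff by at most $\eps$. After scaling, we have a quadratic polynomial in $\iota$ with integer coefficients of size $\poly(1/\eps)$, subject to the equations $\sum_a\iota_{va}=1$. Lemma~\ref{lem:gadgets}(a) turns it into \MaxCut{} on $O(N)$ vertices. For $k=2$ we may use Lemma~\ref{lem:gadgets}(b) and the last claim of Proposition~\ref{prop:reduce} instead. Lemma~\ref{lem:extend} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Suppose that $2$-CSPs can be solved in time $2^{\delta'/\eps^2}\poly(n)$. By Proposition~\ref{prop:reduce}, we find an $O(\eps)$-solution of an $r$-CSP in time
\[
2^{O(K^{-2}\log K+\delta'K^{10})/\eps^2}\poly(n).
\]
Choose a large constant $K$ and then a small $\delta'$. This makes the coefficient of $1/\eps^2$ as small as desired, even after rescaling $\eps$ by a constant. If $\eps>K^{-3}$, we run the algorithm with $K^{-3}$ in place of $\eps$.

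If instead $2$-CSPs take time $2^{O(\eps^{-p})}\poly(n)$ with $p<2$, choose $\theta\in(0,1/3]$ with $p(1+5\theta)<2$ and put $K=\eps^{-\theta}$. The exponent is then $O(\eps^{-(2-\theta)}+\eps^{-p(1+5\theta)})$.

Conversely, a $2$-CSP $P$ on $n\ge r$ variables has the same payoff as the $r$-CSP with tables
\[
P'_e=\binom{n-2}{r-2}^{-1}\sum_{\{u,v\}\subseteq e}P_{uv}.
\]
By Cauchy--Schwarz, $\|P'\|_F^2=O(\|P\|_F^2/n^{r-2})$, so $n^{r/2}\|P'\|_F=O(n\|P\|_F)$. Hence an $\eps$-solution of $P'$ is an $O(\eps)$-solution of $P$. Finally, signed \MaxCut{} is a Boolean $2$-CSP, and Lemma~\ref{lem:gadgets}(b) gives the reverse reduction.
\end{proof}

\section{Fast algorithm for the unit ball}\label{sec:ball}

Over the ball we need no auxiliary variables. Once the center is chosen well, the remaining part of the optimum can be replaced by a random vector from the span of the leading eigenvectors of the Hessian.

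\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Normalize so that $\|T\|_F=1$. It suffices to achieve error $O(\eps)$. Define $L,H,\Pi,L'$ from $T$ as in Section~\ref{sec:main}, with $K=\eps^{-1/3}$ and $\sigma=\eps^{2/3}$. Put $D=\lceil1/\eps\rceil+2$.

For a point $c$ of norm at most $2$, let $\bar c$ and $g_c$ be the tail components of $c$ and of $\nabla F(c)$. Let $Q_c$ be the restriction of $\binom r2T(\cdot,\cdot,c,\dots,c)$ to the tail space. By~\eqref{eq:H}, both $\|g_c\|$ and $\|Q_c\|$ are $O(\sigma)$. Let $\mathcal A_c$ consist of the following tail vectors and their negatives:
\begin{itemize}
\item the rows of $L'$;
\item the unit vectors along $\bar c$ and $g_c$, when these are nonzero;
\item orthonormal eigenvectors for the $D$ largest eigenvalues of $Q_c$, or for all eigenvalues if there are fewer than $D$.
\end{itemize}
This set has $O(\eps^{-2})$ elements, each of norm at most $1$. Let $\mu_c$ be the $D$-th largest eigenvalue of $Q_c$ if it exists and is positive, and let $\mu_c=0$ otherwise.

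\emph{The algorithm.}
Take a grid in the head space whose cells have diameter $\eps$. Start from each grid point in the unit ball, and explore all sequences of at most $\sigma^{-2}$ moves $c\leftarrow c+\sigma a$ with $a\in\mathcal A_c$. Discard points of norm above $2$. This visits $(1/\eps)^{O(\sigma^{-2})}$ points.

At each visited point with $\mu_c>0$, draw a uniform unit vector $\zeta$ that lies in the span of the $D$ eigenvectors and is orthogonal to $\bar c$ and $g_c$. If $\mu_c=0$, put $\zeta=0$. For every multiple $t\in[0,1]$ of $\eps$, form $c+t\zeta$, and scale down its tail component just enough to bring it into the unit ball. Return the best of these candidates.

\emph{A good center.}
Let $x^*$ be an optimum, with its head component rounded toward zero to a grid point $c_0$. The rounding keeps $x^*$ in the ball and loses $O(\eps)$. Start from $c=c_0$, and make a move whenever some $a\in\mathcal A_c$ has $\ip{a}{x^*-c}>\sigma$. Each move lowers $\|x^*-c\|^2$ by at least $\sigma^2$. So we reach a visited point $c$ for which $z=x^*-c$ is a tail vector, $\|z\|\le1$, and $|\ip az|\le\sigma$ for all $a\in\mathcal A_c$.

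Expand $F(c+z)$ around $c$. The linear term is $\ip{g_c}{z}=O(\sigma^2)$. The quadratic term is at most $\mu_c\|z\|^2+O(D\sigma^3)$. The higher terms are $O(\eps)$ by~\eqref{eq:cubic}, since $\|Lz\|_3^3\le M\sigma^3=O(1)$. As $\sigma^2\le\eps$ and $D\sigma^3=O(\eps)$,
\begin{equation}\label{eq:ball}
F(x^*)\le F(c)+\mu_c\|z\|^2+O(\eps).
\end{equation}

\emph{A good candidate.}
Suppose that $\mu_c>0$, so $\zeta$ is uniform on the unit sphere of a subspace of dimension $D'\ge1/\eps$. For a symmetric order-three tensor $\Phi$ on this subspace and a standard Gaussian vector $g$ in it, Wick's formula gives
\[
\E\,\Phi(g,g,g)^2=6\|\Phi\|_F^2+9\sum_j\Big(\sum_i\Phi_{iij}\Big)^2\le15D'\|\Phi\|_F^2 .
\]
Divide by $\E\|g\|^6\ge D'^3$ and sum over the order-three slices of $T$. This gives $\E\|T(\zeta,\zeta,\zeta,\cdot,\dots,\cdot)\|_F^2\le15\eps^2$. Hence with probability at least $9/10$, all terms of order three or more in the expansion of $F(c+t\zeta)$ are $O(\eps)$, for every $t\in[0,1]$.

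Let $t$ be the largest multiple of $\eps$ not exceeding $\|z\|$. Then
\[
F(c+t\zeta)\ge F(c)+\mu_ct^2-O(\eps)\ge F(x^*)-O(\eps)
\]
by~\eqref{eq:ball}. The same conclusion holds when $\mu_c=0$.

It remains to bound the effect of scaling. Let $\nu$ and $\rho$ be the norms of the tail components of $c+t\zeta$ and $x^*$. The two points have the same head component, and
\[
\nu^2\le\|\bar c\|^2+\|z\|^2=\rho^2-2\ip{\bar c}{z}\le\rho^2+2\sigma\nu .
\]
So $\nu\le\rho+2\sigma$, and the scaling moves the point by at most $2\sigma$ in a tail direction. By~\eqref{eq:H}, this changes $F$ by $O(\sigma^2)=O(\eps)$.
\end{proof}

\section{Conclusion}

A $2^{o(N)}$-time algorithm for weighted \MaxCut{} would improve the exponent in the running time of~\cite{Yar14} for all fixed arities and alphabets, while keeping the optimal first term. We do not obtain an unconditional speedup for CSPs themselves. Our unconditional speedup is for the relaxation to the ball.

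Two questions remain. First, the graphs produced by our reduction have uneven weights, which are signed in the approximate version. We do not know whether a $2^{o(1/\eps^2)}\poly(n)$-time scheme for \emph{unweighted} \MaxCut{} with error $\eps n^2$ would suffice. Second, for $k>2$ our approximate reduction ends at $2$-CSPs over the same alphabet. Passing from these to \MaxCut{} currently requires an exact solver.

\appendix

\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:extend}}\label{app:extend}

The analyses in~\cite{MS08,Yar14} start from the restriction of a global optimum to the first $1/\eps^2$ variables. Our starting assignment depends on the sample, so we need a bound that is uniform over assignments. We obtain it by symmetrization and contraction, the tools behind the sampling theorems of~\cite{BK26,BW26}. In particular,~\cite{BK26} also enlarges the class of functions to make it invariant under swaps.

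The running time is $O(n+\sum_ts_t)=O(n/\eps^2)$. If $n=t_0$, there is nothing more to prove, so assume $n>t_0=\lceil\eps^{-2}\rceil\ge2r$.

Let $\val_t$ be the average payoff of the algorithm's assignment over the $r$-subsets of $S_t$. Restricting an optimal assignment to a random set preserves its average payoff in expectation. Hence
\[
\E\val_{t_0}\ge\max_\alpha P(\alpha)\Big/\binom nr-O(\eps).
\]
It suffices to show that $\E\val_n\ge\E\val_{t_0}-O(\eps)$.

For $\alpha\in[k]^{S_t}$, $v\in V$ and $a\in[k]$, define
\[
h_\alpha(v,a)=\binom t{r-1}^{-1}\sum_{f\subseteq S_t,\ |f|=r-1}P_{f\cup\{v\}}(\alpha_f,a),\qquad\varphi_\alpha(v)=\max_ah_\alpha(v,a),
\]
where terms with $v\in f$ are zero. Let $\alpha$ be the algorithm's assignment on $S_t$, and let $a$ be the label it gives to $v_{t+1}$. Counting subsets shows that
\[
\val_{t+1}-\val_t=\frac r{t+1}\big(h_\alpha(v_{t+1},a)-\val_t\big),\qquad\avg_{v\in S_t}h_\alpha(v,\alpha_v)=\frac{t-r+1}{t}\val_t .
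\]
The second identity gives $\val_t\le\avg_{S_t}\varphi_\alpha+r/t$.

Given the past, $v_{t+1}$ is uniform in $V\setminus S_t$. The algorithm compares $k$ unbiased estimates, each with standard deviation at most $1/(2\sqrt{s_t})$. So its choice loses at most $k/\sqrt{s_t}$ in expectation against $\varphi_\alpha(v_{t+1})$. Therefore
\begin{equation}\label{eq:step}
\E[\val_t-\val_{t+1}]\le\frac r{t+1}\Big(\frac rt+\frac k{\sqrt{s_t}}+\Gamma_t\Big),\qquad\Gamma_t=\E\max_{\alpha\in[k]^{S_t}}\Big(\avg_{S_t}\varphi_\alpha-\avg_{V\setminus S_t}\varphi_\alpha\Big).
\end{equation}

We claim that $\Gamma_t=O(1/\sqrt m)$, where $m=\min(t,n-t)$. Choose random distinct $u_1,\dots,u_m\in S_t$ and random distinct $u'_1,\dots,u'_m\notin S_t$. Put $W=S_t\cup\{u'_1,\dots,u'_m\}$, so that $|W|\le2t$. Consider coefficients $\theta_{f,\beta}\in[0,1]$, indexed by $(r-1)$-subsets $f\subseteq W$ and $\beta\in[k]^f$, and let
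\[
h_\theta(v,a)=\binom t{r-1}^{-1}\sum_{f,\beta}\theta_{f,\beta}P_{f\cup\{v\}}(\beta,a),\qquad\varphi_\theta(v)=\max_ah_\theta(v,a).
\]
This family contains every $\varphi_\alpha$ and depends only on $W$. Swapping $u_i$ with $u'_i$ preserves both $W$ and the joint distribution. By Jensen's inequality, with independent uniform signs $\xi_i$,
\[
\Gamma_t\le\frac1m\E\sup_\theta\sum_i\xi_i\big(\varphi_\theta(u_i)-\varphi_\theta(u'_i)\big)\le\frac2m\E\sup_\theta\sum_i\xi_i\varphi_\theta(u_i).
\]

The contraction principle~\cite[proof of Theorem~4.12]{LT91} states that $\E\sup_{z\in Z}\sum_i\xi_i|z_i|\le\E\sup_{z\in Z}\sum_i\xi_iz_i$ for every bounded $Z\subseteq\R^m$. Apply it $k-1$ times, using $\max(p,q)=(p+q+|p-q|)/2$. This gives
\[
\E\sup_\theta\sum_i\xi_i\varphi_\theta(u_i)\le\sum_{a\in[k]}\E\sup_\theta\sum_i\xi_ih_\theta(u_i,a)\le k\cdot\frac{\binom{2t}{r-1}k^{r-1}}{\binom t{r-1}}\sqrt m=O(\sqrt m).
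\]
The second inequality uses $\E|\sum_i\xi_ip_i|\le\sqrt m$ for $p_i\in[0,1]$, once for each pair $(f,\beta)$. This proves the claim.

Finally, sum~\eqref{eq:step} over $t_0\le t<n$. We have
\[
\sum_t\frac1{t^2}=O(\eps^2),\qquad\sum_t\frac1{t\sqrt{s_t}}\le\frac{\eps}{n^{1/3}}\sum_tt^{-2/3}=O(\eps),\qquad\sum_t\frac1{t\sqrt{\min(t,n-t)}}=O\big(t_0^{-1/2}+n^{-1/2}\big)=O(\eps).
\]
Hence $\E\val_n\ge\E\val_{t_0}-O(\eps)$.\qed

\subsection{Proof of Lemma~\ref{lem:gadgets}}\label{app:gadgets}

(a) Penalize each linear equation by the square of its residual. Penalize each equation $w=uv$ by $uv-2uw-2vw+3w$, as in~\cite{Ros75}. Each penalty is zero if its equation holds and at least $1$ otherwise. Subtract the penalties with an integer multiplier that exceeds the range of the objective.

Now substitute $(1+s_0s_i)/2$ for the $i$-th variable, where $s_0,\dots,s_N$ are signs, and multiply by $4$. Up to a constant, the result is $\sum_{i<j}J_{ij}s_is_j$ with integer coefficients. Up to a further constant, this is the cut function with weights $-2J_{ij}$.

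To remove negative weights, join each vertex $j$ to a new twin $j'$ by an edge heavier than the sum of all absolute weights. Replace each edge $ij$ of weight $-w<0$ by an edge $ij'$ of weight $w$. The heavy edges form a matching, so every maximum cut separates all twins. On such cuts the objective changes only by a constant.

(b) Expand the tables in signs:
\[
P(s)=\text{const}+\sum_vb_vs_v+\sum_{u<v}J_{uv}s_us_v.
\]
Parseval's identity gives $\sum J_{uv}^2\le\|P\|_F^2$. Each $b_v$ is a sum of $N-1$ Fourier coefficients of tables, so Cauchy--Schwarz gives $\sum b_v^2\le N\|P\|_F^2$.

Add signs $t_1,\dots,t_N$ and multiply the linear part by $\frac1N\sum_jt_j$. Up to a constant, the result is a signed \MaxCut{} instance on $2N$ vertices with norm $O(\|P\|_F)$. Given any solution, setting every $t_j$ to the sign of $\sum_vb_vs_v$ does not decrease its value. After a global sign flip if needed, all $t_j$ equal $1$, and the two objectives agree. So the optima agree and the additive error is preserved.\qed

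\end{document}
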